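# A Lower Bound for Projected Cutting Planes in Cardinality-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on the number of positive variables can be enforced by adding 0–1 indicators, deriving cuts, and projecting the indicators out again. We show that the projection can be exponentially expensive. For fixed $t$ and $\eta>0$ we construct problems with $n$ variables, $O(n)$ rows and a rank-one objective that are solved by $O(n)$ Chvátal–Gomory cuts when all indicators are kept. If at most $(1-\eta)n$ indicators are kept at a time, and cuts are projected from $t$ rounds of split cuts or from level $t$ of the Sherali–Adams hierarchy, then any improvement of the root bound takes $2^{\Omega(n)}$ cuts. This remains true with knapsack cuts, intersection cuts at vertices, and branching on arbitrary hyperplanes.

## 1 Introduction.

This paper concerns problems of the form

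$$\min\{f(x)\;:\;Ax\le b,\quad 0\le x\le u,\quad |supp(x)|\le K\},\tag{1}$$

where $x\in\mathbb R^n$, $f$ is a convex quadratic, and $supp(x)=\{j:x_j>0\}$. The usual mixed-integer model introduces *indicators* $z_j\in\{0,1\}$ with

$$0\le x_j\le u_jz_j,\qquad \sum_j z_j\le K.\tag{2}$$

Bienstock [2] chose to leave the indicators out, so that the quadratic programs at the nodes would stay small. He proposed four families of cuts in the space of $x$. Two of them, the mixed-integer rounding cuts and the disjunctive cuts, amount to introducing (2) temporarily, deriving an inequality, and projecting it back. He also mentioned branching on hyperplanes as a possible tool for hard instances.

One might hope that this design loses little. The indicators are available whenever a cut is generated, and each new cut may build on all earlier ones. We show that the loss can be exponential, even for much stronger versions of the design.

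### 1.1 Results

Section 2 defines a *run of depth $t$*. It is a branch-and-cut tree in which a cut may be projected from $t$ rounds of the split closure, or from level $t$ of the Sherali–Adams hierarchy, applied to the current formulation together with (2). Knapsack cuts from up to $K/16$ rows, intersection cuts at vertices, and branching on arbitrary hyperplanes are also allowed. Coefficients are unrestricted, and so is the number of times we lift and project. A run may *retain* some indicators in its formulation and may change the retained set at any moment. The algorithm of [2] has depth one and retains none.

**Theorem 1.1** *For every $N\ge8$ there is an instance of (1) with $5N+1$ variables, $O(N)$ rows, a rank-one objective, continuous value $0$ and optimal value $1$, such that:*

*(a) with all indicators kept, $6N$ split cuts of rank at most two prove optimality without branching;*

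*(b) every run of depth one that retains no indicators and proves a positive lower bound uses at least $e^{N/16}/\sqrt2$ cuts.*

Rank two cannot be lowered to one. By convexity, a bound that holds on the first split closure follows from a single inequality valid for its projection.

The main theorem shows that neither deeper cuts nor keeping most of the indicators removes the difficulty.

**Theorem 1.2** *Fix integers $t\ge1$, $\gamma\ge2$ and a real $0<\eta\le1$. There are $\delta>0$ and instances of (1) with arbitrarily large $n$, with $O(n)$ rows, a rank-one objective, continuous value $0$ and positive optimal value, such that:*

*(a) with all indicators kept, $O(n)$ Chvátal–Gomory cuts prove optimality without branching;*

*(b) every run of depth $t$ that retains at most $(1-\eta)n$ indicators at a time and proves a positive lower bound uses at least $2^{\delta n}$ cuts.*

*Over the same feasible sets there is a linear maximization problem for which (a) holds, and for which such runs need $2^{\delta n}$ cuts to prove any upper bound smaller than $\gamma$ times the optimum.*

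Both theorems are unconditional. Complete enumeration needs at most $2^n$ cuts, so the exponents have the right order.

### 1.2 Earlier work

Branch-and-cut without indicators was developed further in [11], [12], [16], [17]. These papers give new inequalities and computational evidence. We know of no earlier superpolynomial separation between this approach and the model (2).

Cuts derived in a larger space can be stronger than cuts derived in the original one [3], and adding binary variables can shrink enumeration trees [10]. In those comparisons the weaker method has no access to the extra variables. Here it has them for every cut, and is only prevented from storing all of them.

Lower bounds for proofs with split cuts [9] and for branching on general disjunctions [8], [13] concern instances that are hard with all integer variables present. They therefore do not measure the cost of projection. Disjoint cliques, which underlie our instances, are used in [1] to separate cutting planes from branching on variables.

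Our proof shows that each cut removes a tiny fraction of a large set of points, all of which must be removed. Counting arguments of this kind go back to [6], [15]. The use of half-integral points in Section 4.3 follows [6], [7], and Lemma 5.1 is a form of the cube lemma, proved by the usual Cauchy–Schwarz argument (see [14], [20]). The new step is that the convex hull of *every* sufficiently dense subset of our points contains a point that no projected cut can remove.

## 2 Formulation and branching.

A *node* consists of three items:

- a set $R$ of retained indicators;
- disjoint sets $U$ and $V$ of variables that have been branched up and down;
- a polytope $P$ in the variables $(x,z_R)$.

At the root, $R=U=V=\emptyset$ and $P=\{x:Ax\le b,\ 0\le x\le u\}$. The *lift* of a node is

$$\hat P=\{(x,z)\in\mathbb R^n\times[0,1]^n:\ (x,z_R)\in P,\ \text{(2) holds},\ z_U=1,\ z_V=0\}.$$

A run is a finite tree of nodes. The following three operations are free of charge.

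1. *Exchange.* Project a retained indicator out of $P$, or add an indicator $z_j$ with the constraints $x_j\le u_jz_j$ and $0\le z_j\le1$.
2. *Variable branching.* Choose $j\notin U\cup V$. One child adds $j$ to $U$. The other adds $j$ to $V$ and $x_j=0$ to $P$.
3. *General branching.* Create children with the same $R,U,V$, whose polytopes together contain every point of $P$ with binary $z_R$.

Operation 3 includes branching on any hyperplane and on any integer disjunction in $z_R$. With a single child, it includes deleting inequalities and taking the mixed-integer hull with respect to the retained indicators.

The remaining operation adds one cut to $P$, and these are the steps we count. A run *proves a positive lower bound* if $f>0$ on the polytope of every leaf.

### 2.1 The permitted cuts

The split closure $S(\hat P)$ is the intersection, over $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$, of the sets

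$$conv\big(\hat P\setminus\{\pi_0<\pi^Tz<\pi_0+1\}\big).$$

We write $S^t$ for its $t$-th iterate. A point lies in $S(\hat P)$ if, for every $\pi$, it is a convex combination of points of $\hat P$ at which $\pi^Tz$ is an integer.

The Sherali–Adams relaxation $SA^t(\hat P)$ [19] is defined as follows. Multiply each inequality of $\hat P$ by each product of at most $t$ factors $z_j$ or $1-z_j$. Replace $z_j^2$ by $z_j$, replace the remaining nonlinear monomials by new variables, and project onto $(x,z)$.

A run of depth $t$ may use three kinds of cuts.

**Lifted cuts.** These are inequalities in $(x,z_R)$ that hold at every point of $S^t(\hat P)\cap SA^t(\hat P)$ with binary $z_R$.

**Support cuts.** Choose a set $T$ with $|T\cup U|>K$. A support cut holds at every point of $P$ with $x_j=0$ for some $j\in T$.

**Knapsack cuts.** Choose bounds $\alpha\le x\le\beta$ and a system $Cx\le d$ of at most $K/16$ rows, all valid for $P$. A knapsack cut holds on

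$$\{x:\ \alpha\le x\le\beta,\ \ Cx\le d,\ \ |supp(x)\cup U|\le K\}.\tag{3}$$

The surrogate inequalities and the disjunctive cuts of [2] are lifted cuts of depth one. Mixed-integer rounding cuts are split cuts [18], so projecting $t$ rounds of them gives lifted cuts of depth $t$. Critical-set inequalities and their liftings are one-row knapsack cuts.

An intersection cut in the sense of [2] is violated by a vertex $x^*$ with $|supp(x^*)|>K$ and by none of its neighbors. The vertices that violate a linear inequality induce a connected subgraph of the graph of $P$, so no other vertex violates the cut. It is therefore valid on each face $x_j=0$ with $j\in supp(x^*)$, and is a support cut.

## 3 A family of problems.

Let $h\ge2$, $m=2^h$ and $D>N$. There are $N$ *blocks* of variables $x_{g,v}$, where $1\le g\le N$ and $v\in\{0,1\}^h$. There is also a set $E$ of $D$ further variables. Write $\bar v$ for the complement of $v$. The problem is

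$$\min\ \Big(D-\sum_{j\in E}x_j\Big)^2$$

subject to

$$x_{g,v}+x_{g,v'}\ge1\qquad\text{all } g\text{ and } v\ne v',\tag{4}$$

$$x_{g,v}+x_{g,\bar v}=h\qquad\text{all } g,v,\tag{5}$$

$$0\le x_{g,v}\le2h,\qquad 0\le x_j\le1\ \ (j\in E),\tag{6}$$

$$|supp(x)|\le K:=mN.\tag{7}$$

Thus $n=K+D$. The linear problem in Theorem 1.2 is to maximize $\sum_{j\in E}x_j$.

For $y=(y_1,\dots,y_N)$ with $y_g\in\{0,1\}^h$, define $x(y)$ by

$$x(y)_{g,v}=\text{Hamming distance from $y_g$ to $v$},\qquad x(y)_j=1\quad(j\in E).$$

The map $y\mapsto x(y)$ is affine. The point $x(y)$ satisfies (4)–(6), has objective value $0$, and has exactly one zero in each block, at $v=y_g$.

By (4), no block can have two zeros. Hence every feasible point has $\sum_{j\in E}x_j\le N$. Equality is attained by setting all but $N$ of the $E$-coordinates of $x(y)$ to zero. The optimal value is therefore $(D-N)^2$.

### 3.1 Solution with all indicators

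**Lemma 3.1** *With all indicators kept, $(m-1)^2N$ Chvátal–Gomory cuts imply $\sum_{j\in E}x_j\le N$. For $h=2$, so do $6N$ split cuts of rank at most two.*

*Proof.* By (2), it suffices to derive $\sum z_j\ge m-1$ in each block. Number the variables of a block $1,\dots,m$ and put $s_j=1-z_j$.

We use the standard derivation of clique inequalities [5]. Rounding $2h(z_i+z_j)\ge1$ gives $s_i+s_j\le1$. For an interval $[i,j]$ with $j\ge i+2$, add the inequalities $\sum s\le1$ for $[i,j-1]$, $[i+1,j]$ and $\{i,j\}$. Halving and rounding gives the inequality for $[i,j]$. The total is $\binom m2+\binom{m-1}2=(m-1)^2$ cuts.

Now let $h=2$, and number the block so that (5) reads $x_1+x_3=x_2+x_4=2$. Then $x_1+x_2\le3$ always, and $x_1+x_2\le1$ if $x_1=0$ or $x_2=0$. Consequently

$$z_1+z_2\ge1,\qquad x_1+x_2\le1+2z_2$$

are split cuts of rank one. Given these, the disjunction on $z_1$ yields $x_1+x_2\le2z_1+2z_2-1$. Three similar cuts yield $x_3+x_4\le2z_3+2z_4-1$. Adding the two gives $z_1+z_2+z_3+z_4\ge3$. ∎

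### 3.2 Witnesses

We call each $y$ a *witness*, and write $\mu$ for the uniform distribution on witnesses. Let $z(y)$ be the incidence vector of $supp(x(y))$. A witness is *alive* at a node if

$$(x(y),z(y)_R)\in P,\qquad z(y)_U=1,\qquad z(y)_V=0.$$

A cut *kills* the witnesses that are alive at its node and violate it.

**Lemma 3.2** *Suppose a run proves a positive lower bound, and each of its cuts kills a set of measure at most $p$. Then the run has at least $1/p$ cuts.*

*Proof.* All witnesses are alive at the root. None is alive at a leaf, because $f(x(y))=0$. Each of the three free operations passes a live witness to at least one child. Hence every witness is killed by some cut. ∎

The same argument applies to a run that proves an upper bound smaller than $D$ on $\sum_{j\in E}x_j$.

## 4 Cutting planes.

We now bound the measure killed by a single cut. Throughout we assume

$$K\ge32,\qquad D\le K/4+1.\tag{8}$$

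We will use the following observation. If $q$ distinct events of the form $y_g=v$ are forbidden, $q_g$ of them in block $g$, then the remaining witnesses have measure

$$\prod_g(1-q_g/m)\le e^{-q/m}.\tag{9}$$

### 4.1 Support cuts

**Lemma 4.1** *A support cut kills a set of measure at most $e^{-N/2}$.*

*Proof.* If $y$ is killed, then $x(y)$ is positive on all of $T\cup U$. This set contains more than $K-D\ge K/2$ block variables, and each such variable $(g,v)$ forbids $y_g=v$. Apply (9). ∎

### 4.2 Knapsack cuts

**Lemma 4.2** *A knapsack cut kills a set of measure at most $e^{-N/16}$.*

*Proof.* Let $T$ be the set of block variables $j$ such that $j\in U$, or $\alpha_j>0$, or $\beta_j<h$. For live witnesses, a member $(g,v)$ of $T$ forbids $y_g=v$ in the first two cases and $y_g=\bar v$ in the third. At least $|T|/2$ distinct events are thus forbidden. If $|T|\ge K/8$, the lemma follows from (9).

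Suppose $|T|<K/8$, and let $y$ be alive. Form a polytope $F$ as follows. Fix the coordinates in $T\cup E$ at their values in $x(y)$. Let the other coordinates range over $[0,h]$, with sum at most $hK/2$, and impose $Cx\le d$. The block coordinates of $x(y)$ sum to exactly $hK/2$, so $x(y)\in F$.

At a vertex of $F$, at most $K/16+1$ free coordinates lie strictly between $0$ and $h$, and at most $K/2$ equal $h$. Since $U\subseteq T\cup E$, every vertex satisfies

$$|supp(x)\cup U|\le\frac K{16}+1+\frac K2+\frac K8+D\le\frac{15K}{16}+2\le K.$$

The vertices of $F$ therefore belong to (3), and $x(y)$ satisfies the cut. ∎

### 4.3 Lifted cuts of depth one

**Lemma 4.3** *Let $h=2$, $D=N+1$ and $R=\emptyset$. A lifted cut of depth one kills a set $W$ with $\mu(W)^2\le2(7/8)^N$.*

*Proof.* Let $a,b,a',b'\in W$ satisfy $a+b=a'+b'$. We claim that there is at most one block $g$ in which $a_g,b_g,a'_g,b'_g$ are all different.

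Suppose there are two. The point

$$\bar x=\tfrac12\big(x(a)+x(b)\big)=\tfrac12\big(x(a')+x(b')\big)$$

violates the cut. Put $\bar z_j=0$ if $x_j$ vanishes at all four witnesses, $\bar z_j=1$ if it vanishes at none, and $\bar z_j=\frac12$ otherwise. Let $H$ be the set of indices of the last kind. Then $\bar z_U=1$, $\bar z_V=0$, and $\bar x_j\le1$ for $j\in H$.

Each block contributes at most $3$ to $\sum\bar z_j$, and a block with four different values contributes $2$. Hence

$$\sum_j\bar z_j\le3N-2+D=K-1,$$

and $(\bar x,\bar z)\in\hat P$.

For $j\in H$, the coordinate $x_j$ vanishes at one of the four witnesses, say $a$. Then $(\bar x,\bar z)$ is the midpoint of

$$\big(x(a),\ \bar z-\tfrac12e_j\big)\quad\text{and}\quad\big(x(b),\ \bar z+\tfrac12e_j\big).\tag{10}$$

Both points lie in $\hat P$, since their block coordinates are at most $2$ and the upper bounds are $4$. For $i\ne j$, these decompositions assign to $z_iz_j$ the value $\bar z_i\bar z_j$, which is symmetric in $i$ and $j$. Together with the trivial decompositions for $j\notin H$, they show that $(\bar x,\bar z)\in SA^1(\hat P)$.

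Next let $\pi\in\mathbb Z^n$ and $L=\sum_{j\in H}|\pi_j|$. There are three cases.

- If $L$ is even, then $\pi^T\bar z$ is an integer.
- If $L=1$, use (10) with the index $j\in H$ for which $\pi_j\neq0$.
- If $L\ge3$ is odd, keep $\bar x$ and move each $z_j$, $j\in H$, by $\pm\,\mathrm{sign}(\pi_j)/(2L)$. These coordinates stay in $[\frac13,\frac23]$ and their sum changes by at most $\frac12$, so both points lie in $\hat P$. At both, $\pi^Tz$ is an integer.

Thus $(\bar x,\bar z)\in S(\hat P)$ as well. This contradicts the validity of the cut and proves the claim.

Now draw $a$ and $b$ independently from $\mu$. Let $q$ be the number of blocks with $a_g+b_g=(1,1)$. It is binomial with parameters $N$ and $\frac14$. Given $a+b$, in each of these blocks the set $\{a_g,b_g\}$ is one of the two diagonals of the square, uniformly and independently.

By the claim, for a fixed sum any two of the $2^q$ diagonal patterns that occur in $W\times W$ differ in at most one block. So at most two patterns occur, and

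$$\mu(W)^2\le\mathbb E\,[\,2\cdot2^{-q}\,]=2(7/8)^N.\qquad∎$$

*Proof of Theorem 1.1.* Take $h=2$ and $D=N+1$, so that (8) holds. Part (a) is Lemma 3.1. Since $7/8\le e^{-1/8}$, Lemmas 4.1–4.3 show that every cut kills measure at most $\sqrt2\,e^{-N/16}$. Part (b) follows from Lemma 3.2. ∎

## 5 Lifted cuts of any fixed depth.

The proof above finds a parallelogram among the killed witnesses and shows that its center cannot be cut off. For larger depth we replace the parallelogram by a product of centrally symmetric sets.

### 5.1 Cubes in dense sets

Let a finite set $I$ of coordinates be partitioned into $r$ groups. Give each group its own $d$ Boolean parameters, and collect them in $\omega\in\{0,1\}^{rd}$. Define a random affine map $\varphi:\{0,1\}^{rd}\to\{0,1\}^I$ as follows. Each coordinate of $\varphi$ is chosen independently and uniformly from the $2d+2$ functions

$$0,\quad 1,\quad \omega_\nu,\quad 1-\omega_\nu,$$

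where $\nu$ ranges over the parameters of its group.

**Lemma 5.1** *If $W\subseteq\{0,1\}^I$ has density $p$, then the image of $\varphi$ lies in $W$ with probability at least $p^{2^{rd}}$.*

*Proof.* Let $B_\nu$ be the set of $\omega$ that vanish after position $\nu$, and let $p_\nu=\Pr[\varphi(B_\nu)\subseteq W]$. Since $\varphi(0)$ is uniform, $p_0=p$.

Fix $\nu\ge1$. Call a coordinate *loose* if it belongs to the group of $\nu$ and its function is one of $0,1,\omega_\nu,1-\omega_\nu$. Condition on the set of loose coordinates and on the functions at all other coordinates. The restrictions of $\varphi$ to $\omega_\nu=0$ and to $\omega_\nu=1$ are then independent and identically distributed.

If $\theta$ is the conditional probability that $\varphi(B_{\nu-1})\subseteq W$, it follows that

$$p_\nu=\mathbb E\,\theta^2\ge(\mathbb E\,\theta)^2=p_{\nu-1}^2.\qquad∎$$

A *$k$-cube* is the image of $\{0,1\}^k$ under an injective affine map.

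**Corollary 5.2** *If $k\big(1-\frac1{k+1}\big)^h<p^{2^k}$, then every subset of $\{0,1\}^h$ of density at least $p$ contains a $k$-cube.*

*Proof.* Use Lemma 5.1 with $r=1$ and $d=k$. The map $\varphi$ is injective unless some parameter is unused, which has probability at most $k(1-\frac1{k+1})^h$. ∎

**Corollary 5.3** *Let $d=2k(k+1)$, and let $W\subseteq(\{0,1\}^k)^{rM}$ have density greater than $2\exp(-M/2^{rd+3})$. Then $W$ contains a product $Q_1\times\dots\times Q_r$ in which each $Q_i\subseteq(\{0,1\}^k)^M$ is centrally symmetric and projects onto all of $\{0,1\}^k$ in at least $M/2$ of its $M$ blocks.*

*Proof.* Use $r$ groups of $M$ blocks each. The image of $\varphi$ is a product of $r$ affine images of $\{0,1\}^d$, and each of these is centrally symmetric.

The projection on a block is onto whenever its $k$ coordinates use $k$ distinct parameters. This fails with probability at most

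$$\sum_{i=0}^{k-1}\frac{2+2i}{2d+2}<\frac14,$$

independently for different blocks. By Hoeffding's inequality, the probability that some group has fewer than $M/2$ successful blocks is at most $re^{-M/8}$. By Lemma 5.1, the image lies in $W$ with probability greater than $2^{2^{rd}}e^{-M/8}\ge re^{-M/8}$. Some $\varphi$ therefore has both properties. ∎

### 5.2 A point that cannot be cut off

From now on, let

$$\tau=\frac1{3t},\qquad r=(3t)^t,\qquad\varepsilon=\frac1{4r}.$$

Recall that $n=K+D$.

**Lemma 5.4** *Consider a node, and disjoint sets of variables $I_1,\dots,I_r$. For each $i$, let $C_i\subseteq\mathbb R_+^{I_i}$ be a polytope symmetric about a point $o^i$. Let $X=C_1\times\dots\times C_r\times\{x^\circ\}$, where $x^\circ$ fixes the remaining variables. Suppose there are $z^\circ\in\{0,1\}^n$ and sets $Z_i\subseteq I_i\setminus(R\cup U\cup V)$ such that:*

1. *for all $x\in X$, the point $(x,z^\circ)$ satisfies every constraint of $\hat P$ except possibly $\sum z_j\le K$;*
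2. *for each $j\in Z_i$ we have $z^\circ_j=1$, and $x_j$ vanishes at some point $p^j\in C_i$;*
3. *$|Z_i|\ge4rD$ for each $i$.*

*Then $S^t(\hat P)\cap SA^t(\hat P)$ contains a point with $x\in X$ and $z_R=z^\circ_R$.*

*Proof.* We consider points with $x\in X$ and $z=z^\circ-s$, where $s\ge0$ is supported on $\bigcup_i Z_i$. Such a point is described by one pair $(x,s)\in C_i\times\mathbb R_+^{Z_i}$ for each group $i$. Within a group, write $o$ for the center. Let $\|\cdot\|$ be the norm with unit ball $C_i-o$, defined on the span of that set.

Call a pair *settled* if $s$ is binary and $x_j=0$ whenever $s_j=1$. Call it *safe* if $\|x-o\|\le\frac12$ and $s_j\le\frac14$ for all $j$.

For $j\in Z_i$, symmetry and condition 2 show that $x_j$ ranges over exactly $[0,2o_j]$ on $C_i$. In particular $2o_j\le u_j$. A safe pair therefore satisfies

$$x_j\le\tfrac32o_j\le\tfrac34u_j\le u_j(1-s_j).$$

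Also $\sum z_j\le K+D-\sum s_j$. We conclude:

$(*)$ If every group is settled or safe, and some group has $\sum s_j\ge D$, then the point lies in $\hat P$.

Let $\xi$ be the point at which every group has $x=o$ and $s=(\varepsilon,\dots,\varepsilon)$. We show that $\xi$ belongs to both relaxations.

**The split closure.** For $0\le\ell\le t$, call a pair *$\ell$-open* if

$$1+\|x-o\|\le(1-\tau)^{-\ell},\qquad\max_js_j\le\varepsilon\tau^{-\ell},\qquad\sum_js_j\ge D.$$

Such a pair is safe, because $(1-\tau)^t\ge\frac23$ and $\varepsilon\tau^{-t}=\frac14$.

Let $\Gamma_\ell$ be the set of points at which every group is settled or $\ell$-open, and at least $(3t)^{t-\ell}$ groups are $\ell$-open. Then $\xi\in\Gamma_0$ by condition 3, and $\Gamma_t\subseteq\hat P$ by $(*)$.

We will prove that for $\ell<t$ and $\pi\in\mathbb Z^n$, each point of $\Gamma_\ell$ is a convex combination of points of $\Gamma_{\ell+1}$ with $\pi^Tz$ integral. Downward induction then gives $\Gamma_\ell\subseteq S^{t-\ell}(\hat P)$, and hence $\xi\in S^t(\hat P)$.

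First consider a single $\ell$-open pair $(x,s)$, and put $\sigma=\sum_{j\in Z_i}\pi_js_j$. We write the pair as a convex combination of settled pairs and one $(\ell+1)$-open pair. The open pair will have weight at least $\tau$, and $\sum_{j\in Z_i}\pi_js_j$ will be an integer in every term.

If $\sigma$ is an integer, we keep the pair. Otherwise, negating $\pi$ on this group if necessary, we may assume $\sigma>0$.

*Case 1: $\sigma\ge\tau$.* Put $\theta=\sigma/\lceil\sigma\rceil$. Then $\theta\ge\min\{\sigma,\frac12\}\ge\tau$, and

$$(x,s)=\theta\,(x,s/\theta)+(1-\theta)\,(x,0)$$

is a decomposition of the required kind.

*Case 2: $\sigma<\tau$.* Since $\sum_{\pi_j>0}\pi_js_j\ge\sigma$, there are numbers $0\le\lambda_j\le s_j$, vanishing unless $\pi_j>0$, with $\sum\pi_j\lambda_j=\sigma$. As $\pi$ is integral, $\lambda:=\sum\lambda_j\le\sigma<\tau$. Define $(x',s')$ by

$$(x,s)=\sum_j\lambda_j\,(p^j,e_j)+(1-\lambda)\,(x',s').$$

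The pairs $(p^j,e_j)$ are settled. We have $s'\ge0$ and $\sum\pi_js'_j=0$. Moreover,

$$1+\|x'-o\|\le\frac{1+\|x-o\|}{1-\lambda},\qquad s'_j\le\frac{s_j}{1-\lambda}\le\frac{s_j}\tau,\qquad\sum_js'_j\ge\frac{D-\lambda}{1-\lambda}\ge D.$$

So $(x',s')$ is $(\ell+1)$-open, and its weight is $1-\lambda\ge\tau$.

It remains to combine the groups so that enough of them stay open. Regard each decomposition as a probability distribution. Write it as $\tau$ times its open outcome plus $1-\tau$ times a residual distribution.

Divide $(3t)^{t-\ell}$ of the open groups into $3t$ classes of equal size, and pick one class uniformly at random. Groups in that class take their open outcome. Groups in the other classes sample from their residual distributions. Any further open groups sample from their full distributions, and settled groups do not move.

Each class is picked with probability $\tau$, so every group has the correct mean. Every outcome lies in $\Gamma_{\ell+1}$ and has $\pi^Tz=\pi^Tz^\circ-\pi^Ts$ integral, as required.

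**The Sherali–Adams relaxation.** Write $[x,s]$ for a unit mass at $(x,s)$. For group $i$, define the signed measure

$$\psi_i=\varepsilon\sum_{j\in Z_i}\big([p^j,e_j]+[2o-p^j,0]\big)+(1-2\varepsilon|Z_i|)\,[o,0].$$

The product $\psi$ of the $\psi_i$ has total mass one and mean $\xi$. It is supported on points with binary $z$. Assign to each monomial its integral with respect to $\psi$.

Multiplying by at most $t$ factors $z_j$ or $1-z_j$ restricts $\psi$ to an assignment of at most $t$ indicators. It suffices to show that every nonzero such restriction has positive mass and has its barycenter in $\hat P$.

Indicators outside $\bigcup_i Z_i$ are constant, so a nonzero restriction is a product of restrictions of the $\psi_i$. Suppose that $s$ is prescribed on $T\subseteq Z_i$.

- If two prescribed values equal $1$, the restriction is zero.
- If only $s_j$ is prescribed to be $1$, the restriction is $\varepsilon[p^j,e_j]$, and this pair is settled.
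- If all prescribed values are $0$, the mass is $1-\varepsilon|T|\ge\frac{11}{12}$. The barycenter satisfies $\|x-o\|\le\varepsilon|T|/(1-\varepsilon|T|)$ and $0\le s_j\le\varepsilon/(1-\varepsilon|T|)$, so it is safe.

Since $r>t$, some group has $T=\emptyset$. In that group $\sum s_j=\varepsilon|Z_i|\ge D$. Now $(*)$ applies. ∎

### 5.3 Proof of Theorem 1.2

Choose $k$ with $2^k\ge64\gamma r^2/\eta$, and put $d=2k(k+1)$. Then choose $h\ge k$ with

$$k\Big(1-\frac1{k+1}\Big)^h<(\eta/4)^{2^k}.$$

These constants depend only on $t$, $\gamma$ and $\eta$. Take the problem of Section 3 with $D=\gamma N$ and $N\ge4r/\eta$. Then (8) holds and $n=(m+\gamma)N$. Part (a) is Lemma 3.1.

Put $M=\lfloor\eta N/(4r)\rfloor$, so that $M\ge\eta N/(8r)$. Let $W$ be the set killed by a lifted cut at a node with $|R|\le(1-\eta)n$. We show that

$$\mu(W)\le e^{-\eta^2N/8}+2\exp(-M/2^{rd+3}).\tag{11}$$

**Making the retained indicators constant.** Let $J_g=\{v:(g,v)\notin R\}$. Since $m\ge4\gamma/\eta$,

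$$\sum_g|J_g|\ge\eta n-D\ge\tfrac34\eta K.$$

By Corollary 5.2, we can pack disjoint $k$-cubes into each $J_g$ until fewer than $\eta m/4$ of its points remain. The packed cubes cover at least $\eta K/2$ points in all.

Call block $g$ *covered* by a witness $y$ if $y_g$ lies in one of the cubes packed into $J_g$. Under $\mu$ these events are independent, and the expected number of covered blocks is at least $\eta N/2$. By Hoeffding's inequality, the witnesses with fewer than $rM\le\eta N/4$ covered blocks have measure at most $e^{-\eta^2N/8}$.

Partition the other witnesses into *cells*. The cell of $y$ is obtained by letting $y_g$ range over its packed cube in each of the first $rM$ covered blocks, with all other blocks fixed. This does not change which blocks are covered, so the cells do form a partition.

Each cell is a blockwise affine copy of $(\{0,1\}^k)^{rM}$. In a block that varies, the only zero of $x(y)$ is at a variable outside $R$. Hence $z(y)_R$ is constant on each cell.

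**Finding the point.** Suppose (11) fails. Then $W$ has density greater than $2\exp(-M/2^{rd+3})$ in some cell. Corollary 5.3 gives a product $Q_1\times\dots\times Q_r\subseteq W$ inside that cell. We apply Lemma 5.4 with the following data.

- $I_i$ is the set of variables in the $M$ blocks of group $i$. The remaining coordinates of $x(y)$ are constant on the cell and define $x^\circ$.
- $C_i$ is the convex hull of the vectors $x(y)_{I_i}$ arising from $Q_i$. It is centrally symmetric because $x(y)$ is affine in $y$.
- $z^\circ$ equals the constant $z(y)_R$ on $R$, equals $0$ on $V$, and equals $1$ elsewhere.
- $Z_i$ is the set of pairs $(g,v)$ where $g$ is a block on which $Q_i$ projects onto its whole cube, and $v$ belongs to that cube.

Condition 1 holds because all witnesses in the product are alive. Each variable in $Z_i$ lies outside $R$, vanishes at one live witness of the product, and is positive at another. It therefore lies outside $U\cup V$, and condition 2 holds. Finally,

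$$|Z_i|\ge\frac{2^kM}2\ge\frac{2^k\eta N}{16r}\ge4r\gamma N=4rD.$$

Lemma 5.4 gives a point of $S^t(\hat P)\cap SA^t(\hat P)$ with binary $z_R$. Its projection $(x,z_R)$ is a convex combination of points $(x(y),z(y)_R)$ with $y\in W$. All of these violate the cut, so the point violates it too. This contradiction proves (11).

By (11) and Lemmas 4.1 and 4.2, every cut kills measure $e^{-\Omega(N)}$, with a constant depending only on $t,\gamma,\eta$. Lemma 3.2 gives part (b) for all large $N$.

For the linear objective, the optimum is $N$ and every witness has value $\gamma N$. This gives the last statement of the theorem. ∎

## 6 Scope of the lower bound.

**Tighter bounds on the variables.** The proof of Theorem 1.2 uses only that $u_j$ is a valid upper bound on $x_j$ at the node. The theorem therefore still holds if each lift uses the smallest valid $u_j$.

**Few rounds suffice.** Stay at the root, retain no indicators, and in each round add *all* lifted cuts of depth one. We claim that after $i$ rounds no point with $x_E=1$ has $|supp(x)|\le K+i$. This is true for $i=0$.

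Suppose such a point survives round $i\ge1$, with lift $(x,z)$. By induction, its support has size exactly $K+i$. If $z_j<1$ for some $j\in supp(x)$, the split on $z_j$ produces a point of the previous polytope with $x_E=1$ and smaller support, which is impossible. Hence $\sum z_j\ge K+i$, a contradiction.

Thus $D=O(n)$ rounds raise the bound above zero. The exponential cost lies in the number of inequalities, and an argument based only on rank would not detect it.

**Integrality is not what is lost.** The cardinality constraint can also be written with continuous variables $s\in[0,1]^n$, as $x_js_j=0$ and $\sum s_j\ge n-K$ [4]. Our instances are easy in that model as well.

Number a block $1,\dots,m$, and let $x_{m+1}$ stand for the constant $1$. By induction on $i$, the disjunction "$s_i=0$ or $x_i=0$" yields

$$s_1+\dots+s_i\le x_j\qquad\text{for all } i<j\le m+1.$$

For $j\in E$ the corresponding disjunction yields $s_j\le1-x_j$. Together these $O(n)$ cuts imply $\sum_{j\in E}x_j\le N$. What projection removes is a place to record, block by block, how much of the budget $K$ has been used.

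**What is not covered.** Our instances have $\Theta(n)$ rows and $K=\Theta(n)$. The portfolio problems in [2] have few rows and small $K$, and we do not know whether projection can be expensive when the number of rows is fixed. The constant $\delta$ in Theorem 1.2 is very small, and we have not tried to optimize it. The theorems also do not cover semidefinite lifts, or formulations that store new variables such as partial sums of indicators.
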